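# Cumulant-Matched Approximations in Normal-Reference Tests: the exact limits of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal-reference tests for high-dimensional data take their critical values from the first few cumulants of a chi-square-type mixture whose length and coefficients are arbitrary. This paper determines how accurate such a calibration can be. It is shown that the first $k$ cumulants determine the distribution of a chi-square-type mixture up to a worst-case total variation error of $2^{-k+o(k)}$, and that no rule does better, even in Kolmogorov distance. For positive coefficients the base $1/2$ becomes about $0.337$, and the smallest achievable size error at a fixed nominal level has base about $0.305$. All bases are given explicitly. Exact rates are also obtained for a Gauss-quadrature approximation by $m$ chi-square variables, which is the usual three-cumulant approximation when $m=1$. This approximation yields a test for the equality of two covariance matrices, with unknown means and no condition on the dimension or the eigenvalues. Its worst-case limiting size error decreases geometrically in $m$, with base about $0.153$.

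**KEY WORDS**: chi-square-type mixtures; cumulant matching; equal covariance matrices; Gauss quadrature; high-dimensional data; minimax error.

**Short Title**: Exact Limits of Cumulant Matching.

## 1 Introduction

Quadratic statistics are a standard tool for comparing populations when the number of variables $p$ is as large as the sample size or larger. In financial and genetic data the variables are often strongly correlated, and the null distributions of these statistics are then far from normal. The usual remedy is to compute two, three or four cumulants and to use a simple distribution having those cumulants. This paper asks how much accuracy a given number of cumulants can guarantee when nothing is assumed about the correlations.

The question arises in the following problem. For $i=1,2$, let $y_{i1},\dots,y_{in_i}$ be independent samples of i.i.d. $p$-vectors with mean $\mu_i$ and covariance matrix $\Sigma_i$, and consider
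$$H_0:\Sigma_1=\Sigma_2\quad\text{vs}\quad H_1:\Sigma_1\ne\Sigma_2. \tag{1}$$
Let $\Omega_i$ be the covariance matrix of $(y_{i1}-\mu_i)\otimes(y_{i1}-\mu_i)$ and put $\Omega_n=\Omega_1/n_1+\Omega_2/n_2$. Li and Chen (2012) estimated $\operatorname{tr}\{(\Sigma_1-\Sigma_2)^2\}$ without bias and used a normal critical value, which requires a condition on the eigenvalues. Zhang, Wang and Zhu (2022), building on Wang and Xu (2022), showed for known means that under $H_0$ such a statistic behaves like
$$\zeta_n=\sum_r\lambda_r(\Omega_n)(A_r-1),\qquad A_r\ \text{i.i.d.}\ \chi^2_1, \tag{2}$$
where the $\lambda_r(\Omega_n)$ are the eigenvalues of $\Omega_n$. They then used the variable $\beta_0+\beta_1\chi^2_d$ with three matched cumulants. The error of the first step vanishes as the samples grow. The error of the second step depends on the eigenvalues and need not vanish.

Cumulant matching has a long history. Satterthwaite (1946) used two cumulants, Pearson (1959) and Imhof (1961) three, Liu et al. (2009) four, and Lindsay et al. (2000) an arbitrary number. Bodenham and Adams (2016) and Ahmed et al. (2027) review these methods. Error bounds are few. The bound of Zhang (2005) for three cumulants is informative when the mixture is close to normal. The bounds of Bailly et al. (2026) for two cumulants are small when the mixture is close to normal or its coefficients are nearly equal. Wang (2026) showed that a two-cumulant normal-reference test of (1) has the wrong limiting size under a spiked covariance matrix. Furman et al. (2020, 2021) approximated generalized gamma convolutions by finite gamma convolutions and obtained geometric convergence of the Laplace transforms, for one fixed target law. In the related setting of sums of independent indicators, Daskalakis and Papadimitriou (2015) proved an exponential upper bound in the number of matched moments. None of these results gives the best accuracy attainable for chi-square-type mixtures.

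In this paper we find that accuracy on the exponential scale, with matching upper and lower bounds. For arbitrary coefficients, each cumulant is worth exactly one binary digit. We also find the exact rates for positive coefficients, for the size error at a fixed level, and for an explicit extension of the three-cumulant approximation. The main difficulty is that the number of coefficients is unbounded and that they may lie on many different scales. We handle it with a Jensen-type inequality in which the cost of each coefficient is exactly offset by the decay that this coefficient produces in the characteristic function.

Section 2 states the results and applies them to (1). Section 3 contains concluding remarks, and all proofs are in the Appendix.

## 2 Main Results

### 2.1 Rules based on $k$ cumulants

Let $\mathcal M_\pm$ be the class of all centered chi-square-type mixtures
$$\zeta=\frac12\sum_{r}c_r(A_r-1),$$
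where the sum is finite and nonempty and the $c_r$ are nonzero real numbers. Let $\mathcal M_+$ be the subclass in which all $c_r>0$. It contains (2). With $\nu=\sum_rc_r^2\delta_{c_r}$, the cumulants of $\zeta$ are
$$\mathcal K_1=0,\qquad \mathcal K_j=\frac{(j-1)!}{2}\int c^{j-2}\,d\nu(c),\quad j\ge2. \tag{3}$$

For a class $\mathcal M$, define the minimax errors
$$E_k(\mathcal M)=\inf_{P}\sup_{\zeta\in\mathcal M}\operatorname{dist}\{\mathcal L(\zeta),P(\mathcal K_1,\dots,\mathcal K_k)\},$$
$$E_k(\mathcal M;\alpha)=\inf_{x}\sup_{\zeta\in\mathcal M}\big|\Pr\{\zeta>x(\mathcal K_1,\dots,\mathcal K_k)\}-\alpha\big|.$$
Here $\mathcal L(\zeta)$ is the law of $\zeta$, $P$ runs over all maps from $\mathbb R^k$ to distributions, and $x$ runs over all real functions on $\mathbb R^k$. The symbol $\operatorname{dist}$ stands for either the Kolmogorov or the total variation distance. All results hold for both.

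The rates are expressed through three functions of $\theta>0$:
$$\rho_1(\theta)=\max_{0<q<1}q^{1/2}(1-q)^\theta,\qquad \rho_2(\theta)=\max_{0<q<1}q^{1/2}\Big\{\frac{(1-q)^2}{1+q}\Big\}^\theta,$$
$$\rho_3(\theta)=\Big\{\frac{(a-1)(2a+1)}{(a+1)(2a-1)}\Big\}^{1/2}\Big\{\frac{2e^{1-a^2}}{(a+1)(2a-1)}\Big\}^{\theta},$$
where $a>1$ solves $4a^3-3a=1+1/\theta$.

### 2.2 Optimal rates

**Theorem 1.** *Let $0<\alpha\le0.3$ be fixed. As $k\to\infty$,*
$$E_k(\mathcal M_\pm)^{1/k}\to\tfrac12,\qquad E_k(\mathcal M_\pm;\alpha)^{1/k}\to\tfrac12,$$
$$E_k(\mathcal M_+)^{1/k}\to\rho_2(\tfrac12),\qquad E_k(\mathcal M_+;\alpha)^{1/k}\to\rho_3(\tfrac12).$$

Note that $\rho_1(1/2)=1/2$. By Theorem 1, $\{1+o(1)\}\log_2(1/\varepsilon)$ cumulants are necessary and sufficient to determine the probabilities of all events within $\varepsilon$, whatever the dimension. For a critical value of (2), each decimal digit of size accuracy costs asymptotically about $1.94$ cumulants.

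**Remark 1.** The errors are nonincreasing in $k$, so Theorem 1 implies $E_k(\mathcal M_+;\alpha)>0$ for every $k$. No rule based on a fixed number of cumulants has the correct size for all spectra.

**Remark 2.** The two mixtures used for the lower bounds also have the same $\sum_rc_r$. Hence the theorem is unchanged if the rule may use the mean of the uncentered mixture, as Satterthwaite's rule does.

### 2.3 Null distribution approximation

The upper bounds in Theorem 1 are attained by selecting any member of the class with the given cumulants, which is not a practical rule. We now consider an explicit one. For a finitely supported positive measure $\nu=\sum_jw_j\delta_{\beta_j}$, put
$$R(\nu)=\frac12\sum_j\beta_j(\chi^2_{d_j}-d_j),\qquad d_j=w_j/\beta_j^2 .$$
The terms are independent, and a term with $\beta_j=0$ is read as $N(0,w_j/2)$. The cumulants of $R(\nu)$ are given by (3).

For $\zeta$ with measure $\nu$, let $\nu_m$ be the $m$-point Gauss quadrature rule of $\nu$. This is the unique measure with at most $m$ atoms having the same moments of orders $0,\dots,2m-1$ as $\nu$. It is positive and is supported in the convex hull of the $c_r$. Set $R_m=R(\nu_m)$. Then $R_m$ is computed from the first $k=2m+1$ cumulants of $\zeta$ and matches them, and $R_1$ is the three-cumulant approximation. This is the Padé construction of Hackmann and Kuznetsov (2016) and Furman et al. (2020), adapted to centered mixtures.

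For $k=2m+1$, let $G_k(\mathcal M)$ be the supremum over $\mathcal M$ of $\operatorname{dist}\{\mathcal L(\zeta),\mathcal L(R_m)\}$. Let $G_k(\mathcal M;\alpha)$ be the supremum of $|\Pr\{\zeta>R_m(\alpha)\}-\alpha|$, where $R_m(\alpha)$ is the upper $\alpha$-quantile of $R_m$.

**Theorem 2.** *Let $0<\alpha\le0.3$ be fixed. As $k=2m+1\to\infty$,*
$$G_k(\mathcal M_\pm)^{1/k}\to\rho_1(\tfrac14),\qquad G_k(\mathcal M_\pm;\alpha)^{1/k}\to\rho_1(\tfrac14),$$
$$G_k(\mathcal M_+)^{1/k}\to\rho_2(\tfrac14),\qquad G_k(\mathcal M_+;\alpha)^{1/k}\to\rho_3(\tfrac14).$$

*Table 1: Limiting error factor per cumulant.*

| Coefficients | Criterion | Best possible rule | Gauss rule $R_m$ |
|---|---|---|---|
| arbitrary | distribution or size | $1/2$ | $(4/27)^{1/4}\approx0.620$ |
| positive | distribution | $0.337$ | $0.453$ |
| positive | size | $0.305$ | $0.391$ |

**Remark 3.** The Gauss rule converges geometrically, uniformly over all spectra, but it is not optimal. For a given size accuracy on $\mathcal M_+$ it needs asymptotically about 27% more cumulants than the best rule. The proof shows where the gap comes from. The multiplicities of a true mixture are integers, and the Gauss rule does not use this fact.

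### 2.4 Asymptotic size of a covariance test

We return to (1), with unknown means. Label the pooled observations $y_1,\dots,y_n$, where $n=n_1+n_2$. For $j\ne l$, let $w_{jl}=1/\{n_i(n_i-1)\}$ if both indices are in group $i$, and $w_{jl}=-1/(n_1n_2)$ otherwise. Let $\operatorname{ave}$ denote the average over $j'$ in the group of $j$ and $l'$ in the group of $l$, with $j,j',l,l'$ distinct. The statistic of Li and Chen (2012) is
$$T_n=\frac14\sum_{j\ne l}w_{jl}\operatorname{ave}\{(y_j-y_{j'})^\top(y_l-y_{l'})\}^2 .$$

To estimate the cumulants, define for an array $X$
$$(\mathcal CX)_{jl}=\operatorname{ave}(X_{jl}-X_{j'l}-X_{jl'}+X_{j'l'}).$$
Take $X_{jl}=y_j^\top y_l$ and $Y_{jl}=(\mathcal CX)_{jl}^2$. Let $H$ be the matrix with entries $H_{jl}=w_{jl}(\mathcal CY)_{jl}$ and zero diagonal. The numbers
$$\hat{\mathcal K}_j=2^{j-1}(j-1)!\operatorname{tr}(H^j)$$
are the conditional cumulants of $\hat\zeta=g^\top Hg$, where $g\sim N(0,I_n)$ is independent of the data. They therefore define a valid approximation $\hat R_m$ whenever $H\neq0$. The test rejects $H_0$ when $H\ne0$ and $T_n>\hat R_m(\alpha)$.

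The dimension and both distributions may vary with $n$, and the two distributions may differ under $H_0$. We use the following conditions, in which $\gamma$ does not depend on $n$.

- **C1.** $\min(n_1,n_2)\to\infty$.
- **C2.** $\mathrm E\{b^\top(y_{i1}-\mu_i)\}^8\le\gamma(b^\top\Sigma_ib)^4$ for all $b\in\mathbb R^p$ and $i=1,2$.
- **C3.** $\operatorname{tr}(\Omega_i^2)\ge\gamma^{-1}\operatorname{tr}^2(\Sigma_i^2)>0$ for $i=1,2$.

Conditions C2 and C3 do not restrict the eigenvalues. Gaussian data satisfy them with $\gamma=105$ for every $\Sigma_i\ne0$.

**Theorem 3.** *Assume $H_0$ and Conditions C1–C3, and let $\alpha_n$ be the rejection probability of the test.*

*(a) If $m=m_n\to\infty$ at any rate, then $\alpha_n\to\alpha$.*

*(b) If $m$ is fixed, then $\limsup_n|\alpha_n-\alpha|\le G_{2m+1}(\mathcal M_+;\alpha)$. This bound equals the supremum of the left side over all null models satisfying C1–C3 for some $\gamma$.*

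By Theorem 2, for $\alpha\le0.3$ the worst-case limiting size error is $\{\rho_3^2(1/4)+o(1)\}^m$, where $\rho_3^2(1/4)\approx0.153$.

**Remark 4.** For $m\ge n$, $\hat R_m$ has the Gaussian multiplier bootstrap distribution. The family thus connects three-cumulant calibration with resampling, for which results like (a) are known in related problems (Wang and Xu, 2022). The new information is how few cumulants are needed.

## 3 Concluding Remarks

We have determined the exact exponential rates at which cumulants identify a chi-square-type mixture and its critical values. Theorems 1 and 2 concern only the reference distribution. They therefore apply equally to normal-reference tests for means and to other tests with such a null law.

Some questions remain. The subexponential factors are not identified, so the theorems give no numerical error bound for a particular small $k$, and we report no finite-sample study. We do not know an efficient algorithm that attains the rates of Theorem 1. Noncentral mixtures, which arise in power calculations, are not covered.

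## APPENDIX: Technical Proofs

**Notation.** We take $\theta=1/2$ for Theorem 1 and $\theta=1/4$ for Theorem 2. Constants $C$ do not depend on $k$ or on the mixtures. Let $\psi(z)=-\log(1-z)-z$. The cumulant generating function of $R(\nu)$ is $K(z)=\frac12\int c^{-2}\psi(cz)\,d\nu(c)$. It is analytic near $0$ and off the real axis. Put $M=e^K$ and note that
$$2K'(z)=\int\frac{z\,d\nu(c)}{1-cz}. \tag{A.1}$$
For $t>0$ define
$$v(t)=\int\frac{t^2\,d\nu(c)}{1+c^2t^2}=2t\operatorname{Im}K'(\mathrm it),\qquad N(t)=\int_0^t\frac{v(s)}s\,ds=-2\log|M(\mathrm it)|.$$
The function $v$ increases and $v(t)/t^2$ does not, so $v\le2N$. A tilde or a subscript $m$ marks the same objects for $\tilde\zeta$ or $R_m$.

We treat three cases together, and write $\rho=\rho_j(\theta)$ in Case $j$.

- In Case 1, $\mathcal M=\mathcal M_\pm$, $S=\mathbb R$, $I=[-1,1]$ and $\kappa=\sqrt{1-z^2}$.
- In Cases 2 and 3, $\mathcal M=\mathcal M_+$, $S=[0,\infty)$, $I=[0,1]$ and $\kappa=\sqrt{1-z}$.

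Let $\omega$ be the arcsine law on $I$ and let $\tau=|I|/4$. Recall that $\int\log|c-x|\,d\omega(c)\ge\log\tau$, with equality exactly when $x\in I$. For $1/z\notin I$ we have $\operatorname{Re}\kappa>0$ and $\int(1-cz)^{-1}d\omega=1/\kappa$. Define
$$L(z)=\int\log(1-cz)\,d\omega(c),\qquad u=\tau ze^{-L},\qquad f(z)=\log u+\theta\int\psi(cz)\,d\omega(c).$$
In Case 1, $u=z/(1+\kappa)$ and $e^{-L}=1+u^2$. In Cases 2 and 3, $u=(1-\kappa)/(1+\kappa)$ and $e^{-L}=(1+u)^2$. In all cases $|u|<1$ and
$$\frac{zu'}u=\frac1\kappa,\qquad zf'(z)=\frac{1+\theta}\kappa-\theta-\theta z\int c\,d\omega. \tag{A.2}$$

We next fix a point $z_0$ with $\operatorname{Re}f(z_0)=\log\rho$. In Cases 1 and 2, let $z_0$ maximize $\operatorname{Re}f$ on the positive imaginary axis. On this axis $q=|u|^2$ ranges over $(0,1)$, and $|e^{-L}|$ equals $1-q$ and $(1-q)^2/(1+q)$, respectively. The maximum is therefore $\log\rho$.

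In Case 3, let $\kappa_0=a-\mathrm i\sqrt{3(a^2-1)}$ and
$$z_0=1-\kappa_0^2=2(a^2-1)+2\mathrm ia\sqrt{3(a^2-1)}.$$
Then $\pi/3<\arg z_0<\pi/2$ and $|\kappa_0|>1$. The identities $|1\mp\kappa_0|^2=(a\mp1)(4a\pm2)$ give $\operatorname{Re}f(z_0)=\log\rho$.

In every case $|z_0|>1$. Moreover,
$$f'(z_0)=0\quad\text{and}\quad\operatorname{Re}\{z_0^2f''(z_0)\}<0\qquad\text{in Cases 1 and 3.} \tag{A.3}$$
In Case 1 this holds because $zf'(z)=(1+\theta)(1+t^2)^{-1/2}-\theta$ at $z=\mathrm it$. In Case 3, $\kappa_0^3-3\kappa_0=-2(1+1/\theta)$, so (A.2) gives $f'(z_0)=0$ and $z_0^2f''(z_0)=\frac{3\theta}4(\kappa_0^2+\kappa_0^{-2}-2)$. Its real part is negative, since $\operatorname{Re}\kappa_0^2=3-2a^2<1$ and $|\kappa_0|>1$.

Let $\nu$ be supported in $S$. Let $z$ be on the positive imaginary axis or, in Case 3, in the sector $\pi/3\le\arg z\le\pi/2$. Then
$$-\operatorname{Re}\{zK'(z)\}=\frac12\int\frac{-\operatorname{Re}z^2+c|z|^2\operatorname{Re}z}{|1-cz|^2}\,d\nu\ \ge\ \frac{v(|z|)}4. \tag{A.4}$$
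Hence $|M(tz_0)|$ decreases in $t$, and $|M(z)|\le e^{-N(|z|)/4}$. The same calculation shows that $\lambda(c)=-\operatorname{Re}\psi(cz_0)$ vanishes at $0$ and increases strictly to infinity with $|c|$ on $S$.

A mixture can be rescaled so that $\sum c_r^2=1$. Then $\nu$ and $\nu_m$ are probability measures on $[-1,1]$. We call such measures *normalized*. For them $N(t)\ge\frac12\log(1+t^2)$, so $|M(z)|\le|z|^{-1/4}$ for the above $z$.

Finally, put $\Delta(x)=\Pr(\zeta>x)-\Pr(\tilde\zeta>x)$. Fourier inversion gives
$$\Delta(x)=\frac1\pi\operatorname{Im}\int_0^\infty(M-\tilde M)(tz_0)\,e^{-tz_0x}\,\frac{dt}t \tag{A.5}$$
for all $x$ in Cases 1 and 2. In Case 3 the formula holds for $x\ge0$, because (A.4) allows the contour to be rotated.

The first lemma solves an equilibrium problem with an external field, by the standard method (Saff and Totik, 1997).

**Lemma 1.** *There is a probability measure $\sigma$ with support $I$ and continuous logarithmic potential such that*
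$$\int\log|c-x|\,d\sigma(x)\le\log|c-1/z_0|+\theta\lambda(c)+\log\rho,\qquad c\in S, \tag{A.6}$$
*with equality exactly on $I$. Moreover, $\operatorname{Re}f(tz_0)<\log\rho$ for all positive $t\ne1$.*

Proof. Put $Q(c)=\log|1-cz_0|+\theta\lambda(c)$. Then
$$\operatorname{Re}f(tz_0)=\log(\tau t|z_0|)-\int Q(tc)\,d\omega(c). \tag{A.7}$$
This is stationary at $t=1$, so $\int cQ'(c)\,d\omega=1$.

In Cases 2 and 3, $Q(c)=(1+\theta)\log|1-cw|+bc$, where $w=z_0$ and $b=\theta\operatorname{Re}z_0\ge0$. The number $\kappa_0=\sqrt{1-w}$ satisfies $|\kappa_0|\ge1$ and $\operatorname{Re}\kappa_0>0$. Consider the rational function
$$h(c)=\int\frac{cQ'(c)-xQ'(x)}{c-x}\,d\omega(x).$$
For real $c>0$,
$$h(c)=b-(1+\theta)\operatorname{Re}\frac{w}{\kappa_0(1-cw)}=b+(1+\theta)\frac{c|w|^2\operatorname{Re}\kappa_0^{-1}+\operatorname{Re}(\kappa_0-\kappa_0^{-1})}{|1-cw|^2}>0 .$$
For complex $c\notin[0,1]$,
$$Q'(c)-\sqrt{1-1/c}\;h(c)=\sqrt{1-1/c}\int\frac{xQ'(x)}{c-x}\,d\omega(x).$$
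The right side is analytic off $[0,1]$ and is asymptotic to $1/c$ at infinity. The left side has boundary values $Q'(x)\mp\mathrm i\sqrt{(1-x)/x}\,h(x)$ on $(0,1)$. This function is therefore the Cauchy transform of the probability measure $d\sigma=(1-x)h(x)\,d\omega$. It follows that $\int\log|c-x|\,d\sigma(x)-Q(c)$ is constant on $[0,1]$ and strictly decreasing on $[1,\infty)$.

In Case 1, $Q(c)=\frac12Q_0(c^2)$, where $Q_0$ has the above form with $w=z_0^2<0$ and $b=0$. Squaring maps the arcsine law on $[-1,1]$ to that on $[0,1]$. So we apply the construction to $Q_0$, and take for $\sigma$ the symmetric measure whose image under squaring is the resulting measure.

In all cases, integrating the equality on $I$ against $\omega$ and using (A.7) identifies the constant in (A.6).

For the last assertion, replace $c$ by $tc$ in (A.6) and integrate against $\omega$. The left side is at least $\log(\tau t)$, strictly so if $t<1$. The integrated inequality is strict if $t>1$. Now use (A.7). ∎

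**Lemma 2.** *For each $\eta>0$ there is a bounded, compactly supported probability density $\varpi$ on $\mathbb C$ with the following property. Let $F\not\equiv0$ be meromorphic on $\mathbb C$ and real on $\mathbb R$, with a zero of order at least $k$ at $0$. Suppose that its poles, counted with multiplicity, are among $1/b_1,\dots,1/b_s$, where $b_j\in S$. Then*
$$\log|F(z_0)|\le k(\log\rho+\eta)+\theta\sum_j\lambda(b_j)+\int\varpi\log|F| .$$

Proof. Define
$$W(z)=\tfrac12\log|(z-z_0)(z-\bar z_0)|,\qquad V(z)=\int\log|1-xz|\,d\sigma(x)+\log(|z_0|/\rho).$$
Then $(V-W)(0)=-\log\rho$. By (A.6), $(V-W)(1/c)\le\theta\lambda(c)$ for nonzero $c\in S$. Equality in (A.6) at $c=0$ shows that $V-W\to0$ at infinity. Hence $V_1=\max(V-\eta,W)$ is continuous and subharmonic, and equals $W$ outside a disc. Also,
$$\theta\lambda(c)-(V_1-W)(1/c)\ge\min\{\eta,\theta\lambda(c)\},$$
and the right side is bounded away from zero when $1/c$ is bounded.

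Let $V_2\ge V_1$ be the convolution of $V_1$ with a smooth radial probability density of sufficiently small support. Then $U=V_2-W$ is nonnegative and compactly supported, and
$$U(0)\ge-\log\rho-\eta,\qquad U(1/c)\le\theta\lambda(c)\quad(c\in S,\ c\ne0).$$
Put $\varpi=\nabla^2V_2/(2\pi)\ge0$. Then $\nabla^2U/(2\pi)=\varpi-\frac12(\delta_{z_0}+\delta_{\bar z_0})$, so $\varpi$ has mass one. We may assume $F(z_0)\ne0$. Since $|F(\bar z_0)|=|F(z_0)|$, Green's identity gives
$$\int\varpi\log|F|-\log|F(z_0)|=\sum_{\text{zeros}}U-\sum_{\text{poles}}U\ \ge\ kU(0)-\theta\sum_j\lambda(b_j).\qquad∎$$

The next lemma is a crude bound, needed to control the integral in Lemma 2. Its proof adapts the argument for superlinear convergence of conjugate gradients (Winther, 1980).

**Lemma 3.** *If $\zeta\in\mathcal M_\pm$ and $v(t)\le m/8$, then $t|K'(\mathrm it)-K_m'(\mathrm it)|\le2^{-m}v(t)$.*

Proof. We may assume that $\nu$ has more than $m$ atoms, since otherwise $\nu_m=\nu$. Put $z=\mathrm it$ and $\mathcal E=\int(1-cz)^{-1}d(\nu-\nu_m)$. Let $P_m$ be the monic orthogonal polynomial of degree $m$ for $\nu$, whose zeros are the atoms of $\nu_m$. Put $P_*=P_m/P_m(1/z)$.

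If $P$ has degree at most $m$ and $P(1/z)=1$, then $(1-P_*P)/(1-cz)$ is a polynomial in $c$ of degree at most $2m-1$. Hence
$$\mathcal E=\int\frac{P_*P}{1-cz}\,d\nu .$$
Take $P=P_*$. Since $P_*^2$ has constant argument on $\mathbb R$ and $\operatorname{Re}(1-cz)^{-1}=|1-cz|^{-2}$, we obtain $|\mathcal E|\ge\int|P_*|^2|1-cz|^{-2}d\nu$. The Cauchy–Schwarz inequality then gives $|\mathcal E|\le\int|P|^2d\nu$ for every admissible $P$.

Order the coefficients so that $|c_1|\ge|c_2|\ge\cdots$, and take $P(c)=\prod_{s\le m}(c-c_s)/(1/z-c_s)$. For $r>m$,
$$|P(c_r)|^2\le\prod_{s\le m}\frac{4c_s^2t^2}{1+c_s^2t^2}\le\{4v(t)/m\}^m\le2^{-m}.$$
Also $c_r^2t^2\le1$ for $r>m$, so $\sum_{r>m}c_r^2t^2\le2v(t)$. Thus $t^2|\mathcal E|\le2^{1-m}v(t)$, and (A.1) gives the claim. ∎

**Lemma 4.** *Let $\zeta\in\mathcal M$, and suppose that one of the following holds:*

*(a) $\theta=1/2$, and $\tilde\zeta\in\mathcal M$ has the same first $k$ cumulants as $\zeta$;*

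*(b) $\theta=1/4$, $k=2m+1$ and $\tilde\zeta=R_m$.*

*Fix $\eta>0$ with $\rho e^{3\eta}<1$, and put $\delta=(\rho e^{3\eta})^k$. Then for $k\ge k_0(\eta)$,*
$$\sup_{t>0}|M(tz_0)-\tilde M(tz_0)|\le5\delta .$$

Proof. Put $D=2(K-\tilde K)$. Let $F=1-e^D$ in (a) and $F=zD'$ in (b). We may assume $F\not\equiv0$. We first show that, for large $k$,
$$\min\{|M(tz_0)|,|\tilde M(tz_0)|\}\ge\rho^k\quad\Longrightarrow\quad|F(tz_0)|\le\frac{(\rho e^{2\eta})^k}{|M(tz_0)|}. \tag{A.8}$$
By rescaling the coefficients, it suffices to take $t=1$.

*Step 1: zeros and poles.* In both cases $F$ vanishes to order at least $k+1$ at $0$. In (a), $M^{-2}=\prod_r(1-c_rz)e^{c_rz}$ and $\tilde M^{-2}$ are entire. So $F$ is meromorphic, with poles among the $1/c_r$.

In (b), $F$ is rational, with poles among the $1/c_r$ and the $1/\beta_j$, where the $\beta_j$ are the Gauss nodes. These nodes are eigenvalues of a compression of $\operatorname{diag}(c_r)$. By Cauchy's interlacing theorem, the $j$th largest node is at most the $j$th largest coefficient, and the $j$th smallest node is at least the $j$th smallest coefficient. Hence $\sum\lambda(\beta_j)\le\sum\lambda(c_r)$.

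In both cases the pole term in Lemma 2 is thus at most $\frac12\sum_r\lambda(c_r)=-\log|M(z_0)|$. It remains to show that $\int\varpi\log|F|\le o(k)$, uniformly over the mixtures.

*Step 2: the integral.* Let $m=\lfloor(k-1)/2\rfloor$. In (a), $\nu$ and $\tilde\nu$ have the same Gauss rule $\nu_m$. By (A.4) and the hypothesis of (A.8), $N(1)$ and $\tilde N(1)$ are at most $Am$ for a constant $A$. Put $t_A=e^{-8A}$. Since $v$ increases, $v(t_A)\le N(1)/(8A)\le m/8$, and likewise for $\tilde v$. Lemma 3 shows that $D(\mathrm it)\to0$ uniformly for $0\le t\le t_A$, and that $D'(z_1)\to0$ at $z_1=\mathrm it_A$.

By (A.1),
$$D'(z)-D'(z_1)=(z-z_1)\int\frac{d(\nu-\tilde\nu)}{(1-cz)(1-cz_1)}.$$
On a bounded part of the upper half-plane, $|1-cz|\ge C^{-1}(1+c^2)^{1/2}\operatorname{Im}z$ for all real $c$. Since $v(1)+\tilde v(1)\le4Am$, we obtain there
$$|D'(z)|\le Ck/\operatorname{Im}z,\qquad|D(z)|\le Ck(1+|\log\operatorname{Im}z|).$$
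The lower half-plane is covered by conjugation.

In (b), the first bound gives $\int\varpi\log|F|\le C\log k$. In (a), take any sequence of admissible pairs with $k\to\infty$. The functions $D/k$ are locally bounded in the upper half-plane and tend to zero on a segment. By Vitali's theorem they tend to zero throughout the half-plane. The second bound and dominated convergence give $\int\varpi|D|=o(k)$. Since $\log|F|\le\log2+|D|$, this proves (A.8).

*Step 3: all $t$.* Now rescale so that the measures are normalized. Let $t^*$ be the point at which $\min\{|M(tz_0)|,|\tilde M(tz_0)|\}=2\delta$. Then $t^*\le\delta^{-4}$, and (A.8) applies for $t\le t^*$.

In (a), for $t\le t^*$ we have $|F|\le\delta/|M|\le1/2$ at $tz_0$. By continuity, $\tilde M/M$ is the principal value of $(1-F)^{-1/2}$. Hence $|M-\tilde M|\le|MF|\le\delta$.

In (b), write $D(tz_0)=\int_0^tF(sz_0)\,ds/s$. For $s\le\delta$, (A.1) gives $|F(sz_0)|\le Cs^2$. For larger $s$, use (A.8) and the monotonicity of $|M|$. For $t\le t^*$ and large $k$, this yields
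$$|D(tz_0)|\le C\delta^2+\frac{Ck(\rho e^{2\eta})^k}{|M(tz_0)|}\le\frac{\delta}{|M(tz_0)|}\le\frac12,$$
and again $|M-\tilde M|\le\delta$.

For $t>t^*$ both moduli decrease, so their sum is at most $5\delta$. ∎

**Lemma 5.** *Let $\nu,\tilde\nu$ be normalized, with $\sup_t|M(\mathrm it)-\tilde M(\mathrm it)|\le\delta\le1/2$. For every integer $r\ge2$, the total variation distance between $R(\nu)$ and $R(\tilde\nu)$ is at most $C_r\delta^{1-1/r}\log(1/\delta)$.*

Proof. Take a smooth even dyadic partition of unity $(\varphi_j)_{j\ge0}$, with $\varphi_j$ supported in $2^{j-1}\le|t|\le2^{j+1}$ for $j\ge1$. Let $p_j$ be the inverse Fourier transform of $\varphi_j(t)M(\mathrm it)$. Put $a_0=0$ and $a_j=\operatorname{Re}K'(\mathrm i2^j)$ for $j\ge1$.

By (A.1), $|t^sK^{(s)}(\mathrm it)|\le C_sv(|t|)$ for $s\ge2$. It follows that $|t\{K'(\mathrm it)-a_j\}|\le Cv(|t|)$ on the support of $\varphi_j$, $j\ge1$. On that support, therefore,
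$$\Big|t^s\frac{d^s}{dt^s}\{e^{-\mathrm ia_jt}M(\mathrm it)\}\Big|\le C_s(1+N)^se^{-N/2}\le C_s'2^{-j/4},\qquad s\ge0.$$
Integration by parts gives
$$|p_j(x)|\le C_r2^{3j/4}(1+2^j|x-a_j|)^{-r}.$$
This also holds for $j=0$, because the moments of $R(\nu)$ are bounded. Thus $\sum p_j$ converges in $L^1$ to the density of $R(\nu)$.

We also have $|p_j-\tilde p_j|\le C2^j\delta$. Use this bound within distance $2^{-j}\delta^{-1/r}$ of $a_j$ or $\tilde a_j$, and the previous bound elsewhere. This gives $\|p_j-\tilde p_j\|_1\le C_r\min(\delta^{1-1/r},2^{-j/4})$. Sum over $j$. ∎

**Proof of the upper bounds in Theorems 1 and 2.** For Theorem 1, let the rule select any $\tilde\zeta\in\mathcal M$ with the given cumulants and report its law or its upper $\alpha$-quantile. For Theorem 2, let $\tilde\zeta=R_m$. All errors are unchanged by a common rescaling, so we take the measures to be normalized.

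Apply Lemmas 4 and 5 in Cases 1 and 2, and then let $\eta\to0$ and $r\to\infty$. This gives the asserted bounds in total variation. They imply the bounds in Kolmogorov distance, and the size bounds for $\mathcal M_\pm$.

For the size bounds on $\mathcal M_+$, use Case 3. By Lemma 4 and (A.5),
$$\sup_{x\ge0}|\Delta(x)|\le C\int_0^\infty\min(t^2,\delta,t^{-1/4})\,\frac{dt}t\le Ck\delta .$$
It remains to check that the reported quantile is nonnegative. Roosta-Khorasani et al. (2015) proved that $\Pr(\sum w_rA_r<x)\le\Pr(A_1<x)$ for $x<1$ and nonnegative weights $w_r$ summing to one. Hence every member of $\mathcal M_+$ is positive with probability at least $\Pr(\chi_1^2>1)>0.317$. By the last display, $\Pr(\tilde\zeta>0)>0.3\ge\alpha$ for large $k$, as required. ∎

**Proof of the lower bounds in Theorems 1 and 2.** Let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$ for the interval $I$. Its leading coefficient is $\tau^{-\ell}/2$, and $\mathsf T_\ell(1/z)=(u^\ell+u^{-\ell})/2$. Take $\ell=k+1$ for Theorem 1 and $\ell=2m$ for Theorem 2. Let $J=\lfloor\ell^{1/4}\rfloor$ and $b\in[2,3]$. All estimates below are uniform in $b$.

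We construct $\zeta$ and $\tilde\zeta$, related as in Lemma 4, such that in a fixed neighbourhood of $z_0$
$$M-\tilde M=\epsilon\exp\{\ell f(z)+J\psi(bz)/2+g(z)\}. \tag{A.9}$$
Here $\epsilon=e^{o(\ell)}$ is a positive number, and $g$ is analytic, uniformly bounded and continuous in $b$. For every fixed $t_1$ we shall also have
$$|M-\tilde M|(tz_0)\le\exp\{\ell\operatorname{Re}f(tz_0)+o(\ell)\},\qquad0<t\le t_1. \tag{A.10}$$

*Step 1: the pair for Theorem 1.* Let the coefficients of $\zeta$ and $\tilde\zeta$ be the nonzero roots of $\mathsf T_\ell=1$ and $\mathsf T_\ell=-1$, respectively, counted with multiplicity. Add $J$ copies of $b$ to both lists. Chebyshev pairs are a familiar device in moment problems; see Kong and Valiant (2017).

The products of $1-cz$ over the two sets of roots are $e^{\ell L}(1\mp u^\ell)^2$, and both sets have sum $\ell\int c\,d\omega$. Thus $M$ and $\tilde M$ equal
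$$(1\mp u^\ell)^{-1}\exp\Big\{\frac\ell2\int\psi(cz)\,d\omega+\frac J2\psi(bz)\Big\}.$$
Since $u=O(z)$, the first $k$ cumulants agree. The difference is $2e^{\ell f+J\psi(bz)/2}/(1-u^{2\ell})$, which gives (A.9) and (A.10).

*Step 2: the pair for Theorem 2.* Let $x_1,\dots,x_m$ be the zeros of $\mathsf T_m$. Give $\zeta$ the coefficients $c_r=x_r+m^{-2}$ and $J$ copies of $b$, and let $\tilde\zeta=R_m$. Then $\nu$ has $m+1$ atoms, each of mass at least $m^{-4}$. By (A.1) and the matching of moments,
$$2(K'-\tilde K')=\frac{B_mz^{2m+1}}{(1-bz)\prod_{r\le m}(1-c_rz)\prod_{j\le m}(1-\beta_jz)},\qquad B_m=\int P_m^2\,d\nu .$$

We claim that $\epsilon_0=B_m\tau^{-2m}$ is $e^{o(m)}$. The polynomial $P_m$ minimizes $\int P^2d\nu$ among monic polynomials of degree $m$. Comparison with $2\tau^{m-1}(c-b)\mathsf T_{m-1}(c-m^{-2})$ gives $\epsilon_0\le Cm$. For the other direction, let $\Pi$ be the monic polynomial whose zeros are the $m+1$ atoms. Then $\sum P_m(c)/\Pi'(c)=1$, the sum being over the atoms. At every atom $|\Pi'|\ge\tau^m$, because $|\mathsf T_m'(x_r)|\ge m$ and $\mathsf T_m(b-m^{-2})\ge1$. So $|P_m|\ge\tau^m/(m+1)$ at some atom, and $\epsilon_0\ge(m+1)^{-6}$.

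Next, $\prod(1-x_rz)=e^{mL}(1+u^{2m})$, and one node $\beta_j$ lies between each two consecutive atoms. Hence $\sum\log(1-c_rz)$ and $\sum\log(1-\beta_jz)$ are both $mL+O(1)$. This holds uniformly on bounded parts of the set $\{|z|\le1/6\}\cup\{\pi/4\le\arg z\le3\pi/4\}$. On such parts,
$$2(K'-\tilde K')=\epsilon_0\,z\,u^{2m}e^{g_0(z)}$$
with $g_0$ analytic and bounded. By (A.2), $|u(tz)|\le t^{1/C}|u(z)|$ there for $t\le1$. Integration by parts along the ray gives
$$K-\tilde K=\frac{\epsilon_0}{4m}u^{2m}\{z^2\kappa e^{g_0(z)}+O(1/m)\},$$
both near $z_0$ and on the segment from $0$ to $t_1z_0$. This tends to zero, so $M-\tilde M=M(K-\tilde K)\{1+o(1)\}$. Since $K=\frac m2\int\psi(cz)\,d\omega+\frac J2\psi(bz)+O(1)$, we obtain (A.9) and (A.10).

*Step 3: distances.* In Cases 1 and 2, $z_0$ is imaginary, and (A.9) gives
$$\rho^\ell e^{o(\ell)}=|M(z_0)-\tilde M(z_0)|\le|z_0|\int|\Delta(x)|\,dx .$$
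Each cumulant of $\zeta$ and $\tilde\zeta$ is $O(\ell)$, so $|\Delta(x)|\le C_r\ell^{r/2}|x|^{-r}$ for every even $r$. The integral is thus at most $C_r\ell^{1/2}(\sup|\Delta|)^{1-1/r}$. As $r$ is arbitrary, $\sup|\Delta|\ge\rho^\ell e^{o(\ell)}$.

This is the lower bound for $G_k(\mathcal M)$. It also gives the lower bound for $E_k(\mathcal M)$, since any rule returns the same distribution for both members of the pair.

*Step 4: size.* Consider Cases 1 and 3. For Theorem 2, let $x=x(b)=R_m(\alpha)$, so that the size error is $|\Delta(x)|$. For Theorem 1, define $x=x(b)$ by $\Pr(\zeta>x)+\Pr(\tilde\zeta>x)=2\alpha$. By monotonicity, every common critical value then has size error at least $|\Delta(x)|/2$ for one member of the pair.

In both situations $x(b)$ is continuous in $b$. The variance of $\zeta$ is $\theta\ell\int c^2d\omega+O(J)$, and $\sup|\Delta|$ is exponentially small by the upper bounds. The Berry–Esseen theorem for $\zeta$ therefore gives $x=\xi\sqrt\ell+O(1)$, where $\xi>0$ does not depend on $b$ or $\ell$. So (A.5) applies.

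Choose $t_1>2$ so large that $\theta\int\lambda(t_1c)\,d\omega>\log(2/\rho)$. Then $|M|$ and $|\tilde M|$ are at most $C(\rho/2)^\ell$ at $t_1z_0$. By (A.4), they are at most $C(\rho/2)^\ell(t_1/t)^{1/C}$ at $tz_0$ for $t\ge t_1$. Combine this with (A.10), Lemma 1 and the bound $|e^{f(tz_0)}|=O(t)$ near $0$. It follows that the part of the integral in (A.5) outside any fixed neighbourhood of $t=1$ is $O(\rho^\ell e^{-\ell/C})$.

Near $t=1$, substitute $t=1+s/\sqrt\ell$. By (A.3), (A.9) and dominated convergence, the whole integral equals
$$\epsilon\,\ell^{-1/2}e^{\Theta(b)}\{B+o(1)\},$$
where
$$\Theta(b)=\ell f(z_0)+\tfrac J2\psi(bz_0)+g(z_0)-z_0x(b),\qquad B=\int_{\mathbb R}e^{z_0^2f''(z_0)s^2/2-z_0\xi s}\,ds\ne0 .$$
We have $\operatorname{Re}\Theta=\ell\log\rho+o(\ell)$. The function $\operatorname{Im}\psi(bz_0)$ is real analytic and unbounded on $b>0$, so it is not constant on $[2,3]$. Since $J\to\infty$, while $g(z_0)$ and $x(b)$ vary by $O(1)$, the continuous function $\operatorname{Im}\Theta(b)$ covers an interval whose length tends to infinity.

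We may therefore choose $b$ so that $Be^{\Theta(b)}$ is purely imaginary. For this $b$, $|\Delta(x)|=\rho^\ell e^{o(\ell)}$. Theorems 1 and 2 are proved. ∎

**Proof of Theorem 3.** Both $T_n$ and $H$ are invariant under separate translations of the two groups, so let $\mu_1=\mu_2=0$. Write $\Sigma$ for the common covariance matrix, and put
$$s=\operatorname{tr}(\Sigma^2),\qquad n_0=\min(n_1,n_2),\qquad u_j=y_j\otimes y_j-\operatorname{vec}\Sigma .$$
By C3, $\sigma_n^2=2\operatorname{tr}(\Omega_n^2)\ge2s^2/(\gamma n_0^2)$. By C2 and Minkowski's inequality in an eigenbasis of $\Sigma$,
$$\mathrm E(y_j^\top y_l)^8\le\gamma\,\mathrm E(y_l^\top\Sigma y_l)^4\le\gamma^2s^4,\qquad j\ne l.$$
Since $u_j^\top u_l$ is obtained from $(y_j^\top y_l)^2$ by centering in each variable, $\|u_j^\top u_l\|_4\le Cs$. Let $H^0$ have entries $w_{jl}u_j^\top u_l$ and zero diagonal, and let $T^0$ be the sum of its entries.

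*Step 1: unknown means.* We have
$$\tfrac12(y_j-y_{j'})^{\otimes2}=\operatorname{vec}\Sigma+\tfrac12(u_j+u_{j'})-\tfrac12(y_j\otimes y_{j'}+y_{j'}\otimes y_j).$$
Insert this in $T_n$. The terms containing $\operatorname{vec}\Sigma$ cancel between the within-group and between-group sums. The products of two $u$'s give $T^0$. The remaining terms are averages of completely degenerate kernels in three or four distinct observations, with second moments $O(s^2)$. Thus $\mathrm E(T_n-T^0)^2\le Cs^2/n_0^3=o(\sigma_n^2)$.

Given $y_j$ and $y_l$, the difference $(\mathcal CX)_{jl}-X_{jl}$ is a U-statistic with mean zero. Write it as an average of means of independent terms and apply the Marcinkiewicz–Zygmund inequality. Its $L^4$ norm is then at most $C(s/n_0)^{1/2}$, so $\|Y_{jl}-X_{jl}^2\|_2\le Csn_0^{-1/2}$. The operator $\mathcal C$ maps the array $(X_{jl}^2)$ to $\operatorname{ave}(u_j-u_{j'})^\top(u_l-u_{l'})$. By the same argument, this is within $Csn_0^{-1/2}$ of $u_j^\top u_l$ in $L^2$. Since $\sum w_{jl}^2\le C/n_0^2$,
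$$\mathrm E\{g^\top(H-H^0)g\}^2=2\,\mathrm E\operatorname{tr}\{(H-H^0)^2\}=o(\sigma_n^2).$$

*Step 2: the normal reference.* We use Lindeberg's replacement, as in Wang and Xu (2022). Let $g'$ be an independent copy of $g$. Consider $T^0$ as a function of the vectors $u_j$. Likewise, consider a fixed linear combination of $g^\top H^0g$ and $g'^\top H^0g'$ as a function of the vectors $(g_ju_j,g_j'u_j)$, which have covariance $\Omega_i\oplus\Omega_i$ in group $i$. Each function is affine in each vector.

Replace the vectors one at a time by Gaussian vectors with the same mean and covariance. Making one factor of an inner product Gaussian multiplies its fourth moment by at most $3$. The terms containing an index $j$ of group $i$ are conditionally independent and centered, given the $j$th vector. Their sum therefore has $L^4$ norm at most
$$Cs\Big(\sum_lw_{jl}^2\Big)^{1/2}\le C\sigma_nn_0^{1/2}/n_i .$$
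After division by $\sigma_n$, Taylor's formula shows that the expectation of a test function with three bounded derivatives changes by at most $C\sum_in_i(n_0^{1/2}/n_i)^3\le Cn_0^{-1/2}$.

The Gaussian version of $T^0$ is the sum of a copy of $\zeta_n$ and a centered term of variance
$$\sum_i\frac{2\operatorname{tr}(\Omega_i^2)}{n_i^2(n_i-1)}=o(\sigma_n^2).$$
The two multiplier forms become independent copies of this Gaussian version.

The measures $\nu$ of $\zeta_n/\sigma_n$ have mass $2$ and support in $[0,\sqrt2]$. Every subsequence thus has a further subsequence along which $\zeta_n/\sigma_n$ converges in law. The limit has a continuous distribution function $F$, since its characteristic function decays. Along this subsequence, $T_n/\sigma_n$ converges to $F$, and $(g^\top Hg,g'^\top Hg')/\sigma_n$ converges to $F\times F$.

As in Hoeffding (1952), the conditional distribution function of $\hat\zeta/\sigma_n$ then has mean tending to $F$ and variance tending to zero. So it converges to $F$ uniformly, in probability. In particular, $\Pr(H=0)\to0$.

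*Step 3: the size.* If $m\to\infty$, the conditional laws of $\hat R_m$ and $\hat\zeta$ differ by at most $G_{2m+1}(\mathcal M_\pm)$, which tends to zero by Theorem 2. This proves (a).

Now fix $m$, and pass to a subsequence on which the conditional laws converge almost surely. Members of $\mathcal M_\pm$ have kurtosis at most $15$. By the Paley–Zygmund inequality, weak convergence therefore forces bounded variances, and hence convergence of all cumulants.

The Gauss rules of $\hat\zeta/\sigma_n$ and $\zeta_n/\sigma_n$ thus have bounded supports and the same limiting moments of orders $0,\dots,2m-1$. These moments determine a measure with at most $m$ atoms, so the two rules have the same limit. The corresponding limit law is continuous and its support is an interval. Hence $\hat R_m(\alpha)/\sigma_n$ and $R_m(\alpha)/\sigma_n$ have the same limit, where $R_m$ is formed from $\zeta_n$. It follows that
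$$\alpha_n-\Pr\{\zeta_n>R_m(\alpha)\}\to0, \tag{A.11}$$
which gives the inequality in (b).

*Step 4: every spectrum occurs.* Let $c_1,\dots,c_{p-1}>0$. Choose a symmetric $p\times p$ matrix $B$ with these eigenvalues and with $B\mathbf 1=0$. For small $\eta>0$, the matrix with entries $(1+\eta B_{jl})^{1/2}$ equals $\mathbf 1\mathbf 1^\top+\eta B/2+O(\eta^2)$ and is positive definite. It is therefore the Gram matrix of vectors $x_1,\dots,x_p\in\mathbb R^p$.

Let both populations be uniform on $\{\pm x_1,\dots,\pm x_p\}$. Conditions C2 and C3 hold for some $\gamma$. The centered Gram matrix of the vectors $x_j\otimes x_j$ is $\eta B$, so the nonzero eigenvalues of $\Omega_1=\Omega_2$ are $\eta c_r/p$. Thus every member of $\mathcal M_+$ equals $\zeta_n$, up to scale, in some null model. By (A.11), the supremum in (b) equals $G_{2m+1}(\mathcal M_+;\alpha)$. ∎

## References

Ahmed, M., Ghazal, M., Mahadi, M. and Al-Naffouri, T. Y. (2027). Quadratic forms in Gaussian random variables: computational methods and recent trends. arXiv:2612.44912.

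Bailly, G., Rapin, F., Swan, Y. and von Sachs, R. (2026). Explicit Gamma-Stein bounds for Satterthwaite's approximation. arXiv:2609.17880.

Bodenham, D. A. and Adams, N. M. (2016). A comparison of efficient approximations for a weighted sum of chi-squared random variables. *Statistics and Computing*, 26, 917–928.

Daskalakis, C. and Papadimitriou, C. (2015). Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 162, 679–705.

Furman, E., Hackmann, D. and Kuznetsov, A. (2020). On log-normal convolutions: an analytical–numerical method with applications to economic capital determination. *Insurance: Mathematics and Economics*, 90, 120–134.

Furman, E., Kuznetsov, A. and Miles, J. (2021). Risk aggregation: a general approach via the class of generalized gamma convolutions. *Variance*, 13(2).

Hackmann, D. and Kuznetsov, A. (2016). Approximating Lévy processes with completely monotone jumps. *Annals of Applied Probability*, 26, 328–359.

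Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics*, 23, 169–192.

Imhof, J. P. (1961). Computing the distribution of quadratic forms in normal variables. *Biometrika*, 48, 419–426.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, 45, 2218–2247.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics*, 40, 908–940.

Lindsay, B. G., Pilla, R. S. and Basak, P. (2000). Moment-based approximations of distributions using mixtures: theory and applications. *Annals of the Institute of Statistical Mathematics*, 52, 215–230.

Liu, H., Tang, Y. and Zhang, H. H. (2009). A new chi-square approximation to the distribution of non-negative definite quadratic forms in non-central normal variables. *Computational Statistics and Data Analysis*, 53, 853–856.

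Pearson, E. S. (1959). Note on an approximation to the distribution of non-central $\chi^2$. *Biometrika*, 46, 364.

Roosta-Khorasani, F., Székely, G. J. and Ascher, U. M. (2015). Assessing stochastic algorithms for large scale nonlinear least squares problems using extremal probabilities of linear combinations of gamma random variables. *SIAM/ASA Journal on Uncertainty Quantification*, 3, 61–90.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Satterthwaite, F. E. (1946). An approximate distribution of estimates of variance components. *Biometrics Bulletin*, 2, 110–114.

Wang, P. (2026). An F-type normal-reference calibration for high-dimensional covariance testing. arXiv:2610.30497.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika*, 109, 1117–1132.

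Winther, R. (1980). Some superlinear convergence results for the conjugate gradient method. *SIAM Journal on Numerical Analysis*, 17, 14–17.

Zhang, J.-T. (2005). Approximate and asymptotic distributions of chi-squared-type mixtures with applications. *Journal of the American Statistical Association*, 100, 273–285.

Zhang, J.-T., Wang, J. and Zhu, T. (2022). Two-sample test for high-dimensional covariance matrices: a normal-reference approach. arXiv:2212.12338.
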